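# A Short Regret Analysis for the Bandit with Unknown Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a profile-based bandit, expected rewards are linear in fixed feature vectors that the agent sees only through noisy samples. Lamprier, Gisselbrecht and Gallinari (2018) stated a generic regret bound for their algorithm *SampLinUCB*, and deduced rates for three ways of delivering the samples. We give a short proof for the unchanged algorithm, using one scalar maximal inequality, the definition of least squares and a count of plays. It removes one term from the generic bound and a factor $\sqrt{\log T}$ from each rate. The statement as printed is false, so the proof carries two extra hypotheses, and we show that neither can be deleted. Neither is needed when samples come from the selected action. We also obtain the three rates with a small explicit additive term when the algorithm is tuned to the horizon.

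**Keywords:** Stochastic Linear Bandits, Estimated Features, Optimism, Law of the Iterated Logarithm

## 1. Introduction

In a multi-armed bandit, an agent repeatedly selects one of $K$ actions and observes only the reward of that action. When expected rewards are a common linear function of feature vectors, called profiles, each reward carries information about all actions. Optimistic policies exploit this through a confidence ellipsoid for the linear parameter.

The profiles may themselves have to be learned. Lamprier et al. (2018), hereafter LGG, consider an agent that receives noisy samples of some profiles at each step. Their main theorem consists of a generic regret bound for *SampLinUCB* (their Proposition 8) and its three specializations (their Proposition 9). Its proof uses a self-normalized martingale inequality, a comparison with an auxiliary design matrix and a determinant argument.

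None of these tools is needed. The regression has only $K$ distinct rows, so its squared error is at most a constant plus $K$ squared normalized averages, which are of order $\log\log t$. The squared radius used by the algorithm is of order $\log t$. The scores therefore become optimistic, and the regret is then bounded by counting plays.

We do not prove the theorem in its printed generality, because in that generality it is false. Our results are the following.

- **A short proof.** We prove the generic bound, with its printed multiplicative constants, when samples keep pace with plays and no profile is zero. The first condition holds in all three delivery cases, and the second is not needed in the third. The additive constant, which LGG leave unspecified, does not depend on the horizon or the reward gaps, but it grows exponentially with $K$.
- **A fixed-horizon complement.** With suitably tuned parameters, the same algorithm attains the three rates for arbitrary profiles, with an additive term linear in $K$.
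- **Three counterexamples.** Deleting either condition allows linear regret. Moreover, no additive constant polynomial in $K$ makes the generic bound true, even in the third case.

Section 2 recalls the problem and earlier work. Section 3 contains the analysis, and the main proof is complete at the end of Section 3.3. Section 4 gives the counterexamples.

## 2. Background: the Bandit with Unknown Profiles

Fix $L,S,R,\lambda>0$ and $0<\delta<1/3$. At step $t$, each action in a set $\mathcal O_t$ delivers one sample. The successive samples of action $i$ are i.i.d. vectors of $\mathbb R^d$, with mean $\mu_i$ and norm at most $L$. The agent then selects $i_t$ and receives $\mu_{i_t}^\top\beta+\eta_t$, where $\|\beta\|\le S$. Given everything observed up to this selection, $\eta_t$ is $R$-sub-Gaussian: the conditional mean of $e^{\theta\eta_t}$ is at most $e^{\theta^2R^2/2}$ for every real $\theta$. The pseudo-regret is

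$$\hat R_T=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_i\mu_i^\top\beta-\mu_{i_t}^\top\beta\le 2LS .$$

LGG single out three delivery processes. We attach a number $h$ to each.

- **Case 1** ($h=1$): all actions deliver at all steps.
- **Case 2** ($h=1/p$): each action delivers with probability at least $p$, independently across steps.
- **Case 3** ($h=K$): $\mathcal O_t=\{i_{t-1}\}$.

The following quantities are taken at step $t$, just before the selection, and we usually omit the index $t$. Action $i$ has been played $N_i$ times, with average reward $\bar r_i$. It has delivered $n_i$ samples, with average $\hat x_i$ and error $\epsilon_i=\mu_i-\hat x_i$. Put

$$R_i=\sqrt{R^2+L^2S^2/n_i},\qquad \bar R=\sqrt{R^2+L^2S^2},\qquad w_i=N_i/R_i ,$$

so that $R\le R_i\le\bar R$ when $n_i\ge1$. An action without samples has weight $w_i=0$. With $\|x\|_V^2=x^\top Vx$, *SampLinUCB* computes

$$V=\lambda I+\sum_i w_i\hat x_i\hat x_i^\top,\qquad \hat\beta=V^{-1}\sum_i w_i\bar r_i\hat x_i,$$

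$$\alpha_t=\sqrt{\log\det(V/\lambda)+2\log(1/\delta)}+\sqrt\lambda S,\qquad 
\rho_i=\min\left(L\sqrt{\frac{2d}{n_i}\log\frac{2dt^2}{\delta}},\,2L\right).$$

It plays each action once in the first $K$ steps, and afterwards plays an action maximizing

$$s_i=\hat x_i^\top\hat\beta+\alpha_t\|\hat x_i\|_{V^{-1}}+\rho_i\left(\|\hat\beta\|+\alpha_t/\sqrt\lambda\right).\tag{1}$$

This is formula (14) of LGG, multiplied out. The treatment of ties and of actions without samples will not matter.

To state their theorem, write

$$A_T=\sqrt{d\log\frac{1+TL^2/\lambda}{\delta}}+\sqrt\lambda S,\qquad 
B_T=4L\left(\frac{A_T}{\sqrt\lambda}+S\right)\sqrt{2d\log\frac{2dT^2}{\delta}}\;\sum_{t\le T}\frac1{\sqrt{n_{i_t,t}}}.$$

Steps with $n_{i_t,t}=0$ are omitted from such sums, since they would make the bound infinite. The theorem asserts that, for $\lambda\ge\max(1,L^2/R)$ and any delivery process, with probability greater than $1-3\delta$,

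$$\hat R_T\le C+B_T+2A_T\sqrt{Td\left(\bar R\log\Big(1+\frac{TL^2}{\lambda d}\Big)+\frac{4L^2}{\lambda}\log\frac{2dT}{\delta}\sum_{t\le T}\frac1{n_{i_t,t}}\right)},\tag{2}$$

where $C$ is an unspecified constant. The asymptotic rates deduced in Cases 1, 2 and 3 are $d\log(T/\delta)$ times, respectively,

$$\sqrt{T\log T},\qquad \sqrt{T\log(T)/p},\qquad \sqrt{TK\log(T/K)}.\tag{3}$$

The algorithm first appeared in (Gisselbrecht et al., 2016) and is also treated in (Gisselbrecht, 2018, Chapter 6). We know of no analysis of it by other authors. The proof of LGG follows that of OFUL (Abbasi-Yadkori et al., 2011), but the martingale inequality invoked for their Proposition 3 does not apply. Past regressors are revised using later samples, and the same error $\epsilon_i^\top\beta$ recurs at every play of $i$. Dasarathy et al. (2026) point out the first obstacle in a related model, and avoid it by freezing the features within epochs.

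The ingredients of our proof have precedents. Proposition 1 is the usual peeling form of the law of the iterated logarithm (Darling and Robbins, 1967; Jamieson et al., 2014). For known features, a prediction bound with radius of order $\sqrt{K\log\log T}$ appears in (Liu et al., 2026, Lemma 1), the closest result we know to our first step. Counting plays goes back to the analysis of UCB (Auer et al., 2002), and is used for finite linear bandits in (Rusmevichientong and Tsitsiklis, 2010). Our observation is that these arguments tolerate revised regressors, and that the bonus already present in (1) eventually covers the error.

## 3. Analysis of SampLinUCB

We bound in turn the estimation errors, the scores and the regret. Throughout, $D_t=\|\hat\beta-\beta\|_V$.

### 3.1. Confidence Intervals

**Proposition 1.** *Let $\ell_t=4\log\big(4K(d+1)\log_2^2(2t)/\delta\big)$. With probability at least $1-\delta$, for all $t$ and all $i$ with $N_i,n_i\ge1$,*

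$$|\bar r_i-\mu_i^\top\beta|\le R\sqrt{\ell_t/N_i},\qquad \|\epsilon_i\|\le L\sqrt{d\ell_t/n_i}.\tag{4}$$

**Proof.** Each action gives $d+1$ running sums with conditionally $\sigma$-sub-Gaussian terms: its reward noises ($\sigma=R$) and the coordinates of its centered samples ($\sigma=L$, by Hoeffding's lemma). Let $M_n$ be one of these sums after $n$ terms. The maximal inequality for the supermartingales $\exp(\pm\theta M_n-n\theta^2\sigma^2/2)$, with $\theta=u/(2^k\sigma^2)$, gives

$$\mathbb P\big(\exists n\le2^k:\ |M_n|\ge u\big)\le2\exp\big(-u^2/(2^{k+1}\sigma^2)\big).$$

Choose $u$ to make the right side equal to $\delta/(2K(d+1)k^2)$. Over all $k\ge1$ and all sums, these probabilities total less than $\delta$. Outside the corresponding events, choosing $k$ with $2^{k-1}\le n<2^k$ gives $M_n^2\le\sigma^2n\ell_t$ for $n\le t$. This implies (4). ∎

The next statement is deterministic, so it is unaffected by the revision of regressors.

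**Proposition 2.** *If all $N_i,n_i\ge1$, then*

$$D_t^2\le\lambda S^2+\sum_iw_i(\bar r_i-\hat x_i^\top\beta)^2,\qquad \|\hat x_i\|_{V^{-1}}^2\le\bar R/N_i .$$

**Proof.** The vector $\hat\beta$ minimizes the nonnegative quadratic $F(\theta)=\lambda\|\theta\|^2+\sum_iw_i(\bar r_i-\hat x_i^\top\theta)^2$, whose Hessian is $2V$. Hence $D_t^2=F(\beta)-F(\hat\beta)\le F(\beta)$.

For the second claim, let $u=V^{-1}\hat x_i$ and $v=u^\top\hat x_i$. Then $v=u^\top Vu\ge w_iv^2$, so $v\le1/w_i$. ∎

### 3.2. Selection Scores

**Proposition 3.** *Suppose that $|\epsilon_i^\top\beta|\le S\rho_i$.*

*(a) If $D_t\le\alpha_t$, then $s_i\ge\mu_i^\top\beta$.*

*(b) If $a\ge\max(D_t,\alpha_t)$, then $s_i\le\mu_i^\top\beta+2a\|\hat x_i\|_{V^{-1}}+2\rho_i(S+a/\sqrt\lambda)$.*

**Proof.** By Cauchy–Schwarz,

$$|\hat x_i^\top\hat\beta-\mu_i^\top\beta|\le D_t\|\hat x_i\|_{V^{-1}}+|\epsilon_i^\top\beta|.\tag{5}$$

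The last term of (1) is at least $S\rho_i$, which gives (a). Since $\|\hat\beta\|\le S+D_t/\sqrt\lambda$, that term is at most $\rho_i(S+2a/\sqrt\lambda)$, which gives (b). ∎

### 3.3. Regret

**Definition 1.** *A delivery process is* regular*, with constants $\kappa$ and $t_1\ge K$, if with probability at least $1-\delta$ we have $N_{i,t}\le\kappa\,n_{i,t}$ for all $i$ and all $t>t_1$.*

**Proposition 4 (Generic bound).** *Let $\lambda>0$ and let the delivery process be regular. Except in Case 3, assume that $m=\min_i\|\mu_i\|>0$. Then, with probability at least $1-2\delta$, for all $T$,*

$$\hat R_T\le C+B_T+2A_T\sqrt{Td\,\bar R\log\Big(1+\frac{TL^2}{\lambda d}\Big)}.\tag{6}$$

*In particular, (2) holds. The constant $C$ depends only on $K,d,\delta,L,S,R,\lambda,\kappa,t_1$ and, except in Case 3, on $m$.*

**Proof.** Work on the events of Proposition 1 and Definition 1. "Large $t$" means beyond a deterministic threshold, at least $t_1$. Thresholds and implied constants depend only on the listed parameters.

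*Step 1: the error.* By (4) and regularity, $\sqrt{N_i}\,|\bar r_i-\hat x_i^\top\beta|\le(R+LS\sqrt{d\kappa})\sqrt{\ell_t}$. Proposition 2 gives

$$D_t^2\le\lambda S^2+K\ell_t(R+LS\sqrt{d\kappa})^2/R=O(\log\log t).$$

For large $t$ we also have $\|\epsilon_i\|\le\rho_i$, because $\ell_t=o(\log t)$ and $\|\epsilon_i\|\le2L$. Proposition 3 then applies to every action.

*Step 2: for large $t$, every action has $s_i\ge\mu_i^\top\beta$.* Suppose first that $m>0$. The most played action $j$ has $\kappa n_j\ge N_j\ge(t-1)/K$, so (4) gives $\|\hat x_j\|\ge m/2$ for large $t$. All eigenvalues of $V/\lambda$ are at least $1$, and the largest is at least $w_j\|\hat x_j\|^2/\lambda$. Hence, for large $t$,

$$\alpha_t^2\ge\log\det(V/\lambda)\ge\log\frac{(t-1)m^2}{4K\lambda\bar R}\ge D_t^2 ,$$

and Proposition 3(a) gives the claim.

In Case 3 we use $n_i=N_i$ instead. If $\rho_i=2L$, then $s_i\ge-L\|\hat\beta\|+2L(\|\hat\beta\|+S)\ge\mu_i^\top\beta$. Otherwise $\rho_i\ge L\sqrt{\log(t)/n_i}$, while the right side of (5) is at most

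$$\big(D_t\sqrt{\bar R}+LS\sqrt{d\ell_t}\big)/\sqrt{n_i}=O\big(\sqrt{\log\log(t)/n_i}\big).$$

For large $t$ this is at most $S\rho_i$, so the last term of (1) covers it.

*Step 3: counting.* Since $\det(V/\lambda)\le(1+tL^2/(\lambda R))^d$, we have $\max(D_t,\alpha_t)\le2A_t$ for large $t$. Choose an integer $t_0$ beyond all the thresholds so far, with $d\log(1+t_0L^2/(\lambda d))\ge16K$. The first $t_0$ steps cost at most $C=2LSt_0$.

For $t_0<t\le T$, Step 2 and the selection rule give $\Delta_t\le s_{i_t}-\mu_{i_t}^\top\beta$. Proposition 3(b) with $a=2A_T$ and Proposition 2 then give

$$\Delta_t\le4A_T\sqrt{\bar R/N_{i_t,t}}+4\rho_{i_t,t}\big(S+A_T/\sqrt\lambda\big).$$

The second terms sum to at most $B_T$. For the first terms, each play of $i$ increases $N_i$ by one, so

$$\sum_{K<t\le T}N_{i_t,t}^{-1/2}\le\sum_i2\sqrt{N_{i,T+1}}\le2\sqrt{KT}.\tag{7}$$

They therefore sum to at most $2A_T\sqrt{16K\bar RT}$. By the choice of $t_0$, this is at most the last term of (6). ∎

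**Proposition 5 (Bounds for the three delivery cases).** *In Cases 1 and 2, assume that no profile is zero. In each of the three cases, with probability at least $1-2\delta$, for all $T\ge\max(d,2)$,*

$$\hat R_T\le C+C'd\log(T/\delta)\sqrt{hT},$$

*where $C$ is as in Proposition 4 and $C'$ depends only on $L,S,R,\lambda$. In particular, the rates (3) hold.*

**Proof.** Cases 1 and 3 are regular with $\kappa=1$ and $t_1=K$. In Case 2, Chernoff's bound gives $\mathbb P(n_{i,t}<pt/2)\le e^{-pt/8}$. Take

$$t_1=\max\left(K,\left\lceil\frac8p\log\frac{8K}{p\delta}\right\rceil\right).\tag{8}$$

Then $K\sum_{t>t_1}e^{-pt/8}\le\delta$. So with probability at least $1-\delta$ we have $n_{i,t}\ge pt/2$ for all $i$ and $t>t_1$, which gives regularity with $\kappa=2/p$.

The proof of Proposition 4 uses only the terms $t>t_1$ of $B_T$. These satisfy

$$\sum_{t_1<t\le T}n_{i_t,t}^{-1/2}\le2\sqrt{2hT},\tag{9}$$

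by $n_{i,t}\ge t/(2h)$ in Cases 1 and 2, and by (7) in Case 3. Substitute (9) and $A_T=O(\sqrt{d\log(T/\delta)})$ in (6). ∎

### 3.4. Extension to a Fixed Horizon

The constant $C$ is large, since the proof waits for $\log t$ to overtake a multiple of $Kd\kappa\,\ell_t$. When the horizon is known, this wait can be removed by choosing $\lambda$ and $S$ appropriately.

**Proposition 6 (Tuned bound).** *Fix $T\ge\max(K,d,2)$, allow arbitrary profiles, and suppose that $S\ge2\|\beta\|$. In Cases 1 and 2, suppose that each $\eta_t$ remains conditionally $R$-sub-Gaussian when the whole stream of deliveries and samples is also given. There are constants $c,C'$, depending only on $L,S,R$, such that SampLinUCB with $\lambda=c\,dh\log(T/\delta)$ satisfies, with probability at least $1-3\delta$,*

$$\hat R_T\le2LSt_1+C'd\log(T/\delta)\sqrt{hT}.$$

*Here $t_1=K$ in Cases 1 and 3, and $t_1$ is given by (8) in Case 2.*

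**Proof.** See Appendix A.1. ∎

This is the only result of the paper that uses the tools of the OFUL analysis.

## 4. Counterexamples

The following examples account for the two hypotheses of Proposition 4 and for the size of its constant. All have $L=S=\lambda=1$, $R\ge1$ and $\delta=1/10$, and satisfy the assumptions of LGG.

**Proposition 7 (A zero profile).** *There is an instance of Case 1, with two actions and large $R$, such that with probability greater than $0.4$ we have $\hat R_T\ge T-R$ for all $T$.*

**Proof.** See Appendix A.2. ∎

This contradicts (2) for every $C$. It also contradicts the first two rates in (3), since Case 2 with $p=1$ is Case 1.

**Proposition 8 (Sparse delivery).** *There is an instance with three nonzero profiles, $R=1$ and a deterministic delivery schedule, for which $\hat R_T$ is almost surely linear in $T$, while the right side of (2) is $C+o(T)$.*

**Proof.** See Appendix A.3. ∎

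**Proposition 9 (Size of the constant).** *For infinitely many $K$, there are an instance of Case 3 with $d=2$ and $R=1$, and a horizon $T$, at which (2) fails almost surely unless $C\ge\exp(K^{1/15})/7$.*

**Proof.** See Appendix A.4. ∎

Related failures of optimistic linear policies are known under misspecification (Ghosh et al., 2017; Lattimore et al., 2020) and with too small a radius (Ben Yahmed et al., 2026).

## 5. Conclusion

The regret bound of *SampLinUCB* follows from comparing a squared error of order $\log\log t$ with a squared bonus of order $\log t$, and then counting plays. In Case 3 this proves the published bound and rate with no further assumption. In general two hypotheses are added, and neither can be deleted.

We have not characterized all the instances for which (2) holds. For fixed $\lambda$ in Cases 1 and 2, we leave open whether zero profiles are harmless when $R\le1$, and whether $C$ can be polynomial in $K$.

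## Appendix A. Remaining Proofs

### A.1. Proof of Proposition 6

We use two results of Abbasi-Yadkori et al. (2011).

**Lemma 1 (their Theorem 1).** *Let $(\eta_s)$ be adapted to a filtration and conditionally $R$-sub-Gaussian, and let $(z_s)$ be predictable vectors. Fix $t$ and put $U=I+\sum_{s<t}z_sz_s^\top$. With probability at least $1-\delta'$,*

$$\Big\|\sum_{s<t}\eta_sz_s\Big\|_{U^{-1}}^2\le R^2\big(\log\det U+2\log(1/\delta')\big).$$

**Lemma 2 (their Lemma 11).** *If $\|y_t\|\le L$, $\lambda\ge\max(1,L^2)$ and $W_t=\lambda I+\sum_{s<t}y_sy_s^\top$, then*

$$\sum_{t\le T}\|y_t\|^2_{W_t^{-1}}\le2d\log\big(1+TL^2/(\lambda d)\big).$$

The idea is to make $\lambda$ dominate the total squared profile error. Perturbations of the design are similarly measured against $\lambda$ in (Kuzborskij et al., 2019).

Write $\Lambda=\log(T/\delta)$, and let $\lesssim$ hide constants depending only on $L,S,R$. Take $c$ large enough that $\lambda\ge\max(1,L^2,L^2/R)$. The hidden constants do not depend on $c$ until it is fixed below.

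Work on the event (4) and, in Case 2, on the delivery event in the proof of Proposition 5. Let $t_1<t\le T$. We have $\ell_t\lesssim\Lambda$ and $\sum_iN_i/n_i\le2h$, so

$$E:=\sum_iN_i\|\epsilon_i\|^2\lesssim dh\Lambda .$$

The inequalities $K\le t$, $d+1\le d^2t$ and $\log_2(2t)\le t$ give $\ell_t\le8\log(2dt^2/\delta)$. Hence $\|\epsilon_i\|\le2\rho_i$ and $|\epsilon_i^\top\beta|\le S\rho_i$.

*The error.* Put $\xi=\sum_iw_i(\bar r_i-\mu_i^\top\beta)\hat x_i$. Then

$$V(\hat\beta-\beta)=\xi+\sum_iw_i(\epsilon_i^\top\beta)\hat x_i-\lambda\beta .$$

For real numbers $a_i$ and any vector $u$, Cauchy–Schwarz gives $\sum_iw_ia_i\hat x_i^\top u\le(\sum_iw_ia_i^2)^{1/2}\|u\|_V$. This is the standard projection bound (see Zanette et al., 2020):

$$\Big\|\sum_iw_ia_i\hat x_i\Big\|^2_{V^{-1}}\le\sum_iw_ia_i^2 .\tag{10}$$

Consequently $D_t\le\|\xi\|_{V^{-1}}+S\sqrt{E/R}+\sqrt\lambda S/2$.

In Case 3, (10) and (4) give $\|\xi\|^2_{V^{-1}}\le KR\ell_t\lesssim h\Lambda$.

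In Cases 1 and 2, fix $t$ and include the whole sample stream in the initial $\sigma$-field. The vectors $z_s=\hat x_{i_s,t}/R_{i_s,t}$, taken to be zero for an action without samples, are then predictable, and $\xi=\sum_{s<t}\eta_sz_s$. In Lemma 1 we have $U\preceq\max(1,1/R)V$ and $\log\det U\lesssim d\Lambda$. Apply it with $\delta'=\delta/T$. With probability at least $1-\delta$, this gives $\|\xi\|^2_{V^{-1}}\lesssim d\Lambda$ for all $t\le T$.

In every case, $D_t\le\sqrt\lambda S/2+O(\sqrt{dh\Lambda})$. Now fix $c$ large enough that $E\le\lambda$ and $D_t\le\sqrt\lambda S\le\alpha_t$. Since $\log\det(V/\lambda)\lesssim d\Lambda$, we also have $\alpha_t\lesssim\sqrt\lambda$.

*The regret.* Let $W_t=\lambda I+\sum_iN_i\mu_i\mu_i^\top$. From $\mu_i\mu_i^\top\preceq2\hat x_i\hat x_i^\top+2\|\epsilon_i\|^2I$ and $E\le\lambda$ we get $W_t\preceq\max(3,2\bar R)V$. Proposition 3 and $\|\epsilon_i\|_{V^{-1}}\le2\rho_i/\sqrt\lambda$ give

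$$\Delta_t\lesssim\sqrt\lambda\,\|\hat x_{i_t}\|_{V^{-1}}+\rho_{i_t}\lesssim\sqrt\lambda\,\|\mu_{i_t}\|_{W_t^{-1}}+\rho_{i_t}.$$

By Cauchy–Schwarz, Lemma 2 and (9), the sum over $t_1<t\le T$ is $\lesssim\sqrt{\lambda Td\Lambda}+\sqrt{d\Lambda hT}\lesssim d\Lambda\sqrt{hT}$. The first $t_1$ steps cost at most $2LSt_1$. We used at most three events, each failing with probability at most $\delta$. ∎

### A.2. Proof of Proposition 7

Take $d=1$ and $\beta=1$. Action 1 always delivers the sample $1$, and action 2 always delivers $0$. The noises are independent $\mathcal N(0,R^2)$ variables, drawn in advance for each action, and $R$ is a large integer. The sum $Y$ of the first $R$ rewards of action 1 has law $\mathcal N(R,R^3)$. Thus $\mathbb P(Y<-10R)\to1/2$, and we choose $R$ so that this probability exceeds $0.4$.

Consider a step $t>2$ with $N_1=R$. Since $R\le R_1\le2R$, we have $V\le2$ and $\alpha_t\sqrt V\le\sqrt2\,(1+\sqrt{\log200})<5$. Also $\rho_1=\rho_2$. If $Y<-10R$, it follows that

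$$s_1-s_2=\frac{Y/R_1+\alpha_t\sqrt V}{V}<0 .$$

On this event action 1 is played at most $R$ times, and every other step costs $1$. ∎

For fixed $T$ and fixed noises, these finitely many strict inequalities persist when $\mu_2=m>0$ is small enough. By Fatou's lemma, $\hat R_T\ge(1-m)(T-R)$ then has probability greater than $0.4$ for small $m$. So the constant of Proposition 4 cannot stay bounded as $m\to0$.

### A.3. Proof of Proposition 8

The last two examples use a centered variable whose empirical mean is never very small.

**Lemma 3.** *Let $q=1/\sqrt2$ and $\zeta=Z-q$, where $Z$ is Bernoulli with mean $q$. Every average $\bar\zeta$ of $n$ copies of $\zeta$ satisfies $|\bar\zeta|\ge1/(4n^2)$.*

**Proof.** For $0\le k\le n$, we have $|k/n-q|=|2k^2-n^2|\big/\big(2n^2(k/n+q)\big)$, and the numerator is a nonzero integer. ∎

Take $d=2$, $\beta=e_1$, $R=1$ and zero reward noise. Action 1 delivers $\tau e_1$ at every step, where $0<\tau<1$ will be small. Actions 2 and 3 deliver $e_2/2$ and $e_2/2+\zeta e_1$ respectively, at steps $1^6,2^6,3^6,\dots$ Thus $n_2=n_3=\lfloor t^{1/6}\rfloor$ and $\rho_2=\rho_3\ge\rho_1$. Implied constants below do not depend on $\tau$.

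Suppose that action 1 is played for the second time at step $t>3$. Write $v_i=\|\hat x_i\|_{V^{-1}}$. At steps $4,\dots,t$, only one past reward is nonzero, so $\|\hat\beta\|_V\le\tau^2\le1$. Since the radius $\alpha$ is at least $2$, the first two terms of (1) sum to a number between $\alpha v_i/2$ and $3\alpha v_i/2$. At these steps, therefore,

$$\text{if $i$ is selected and }\rho_j\ge\rho_i,\text{ then }\quad 3v_i\ge v_j+2(\rho_j-\rho_i).\tag{11}$$

At step $t$ we have $I\preceq V\preceq tI$, so (11) gives $3\tau\ge3v_1\ge v_2\ge1/(2\sqrt t)$. Taking $\tau$ small thus forces $t$ to be as large as we wish.

We next show that actions 2 and 3 have both been played $\Omega(t)$ times. Let $i$ be the more played of the two, and $j$ the other. Consider the last play of $i$ before $t$. At that step $N_i\ge t/2-2$, so (11) and Proposition 2 give $v_j\le3v_i=O(t^{-1/2})$. By Lemma 3, $|\det(\hat x_2,\hat x_3)|\ge1/(8t^{1/3})$. Hence some $u$ with $\|u\|\le8t^{1/3}$ satisfies $u^\top\hat x_i=0$ and $u^\top\hat x_j=1$. Then

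$$1\le v_j^2\|u\|_V^2\le O(1/t)\,\big(128\,t^{2/3}+N_j\big),$$

which gives $N_j=\Omega(t)$.

Return to step $t$. Since $\hat x_3-\hat x_2=\bar\zeta e_1$, Lemma 3 and Proposition 2 give

$$v_1\le\|e_1\|_{V^{-1}}\le4t^{1/3}(v_2+v_3)=O(t^{-1/6}).$$

But $\rho_2\ge t^{-1/12}$ and $\rho_1=O(\sqrt{\log(t)/t})$, which contradicts (11) for large $t$.

So for small $\tau$ action 1 is played only once, and $\hat R_T=\tau(T-1)$. Since $n_{i_t,t}\ge\lfloor t^{1/6}\rfloor$, the right side of (2) is $C+O(T^{11/12}\log T)$. ∎

### A.4. Proof of Proposition 9

Let $M$ be a large integer, $K=M^5+2$ and $T=\lfloor\exp(M^{1/3})\rfloor$. Take $\beta=(4/5,3/5)$, $R=1$ and zero reward noise. Actions 1 and 2 deliver $e_1$ and $e_2$, and all other actions deliver copies of $\zeta e_1$.

The matrix $V$ is diagonal. For $K<t\le T$,

$$\hat\beta=\left(\frac45\,\frac{w_1}{V_{11}},\ \frac35\,\frac{w_2}{1+w_2}\right),\qquad\|\hat\beta\|\le1,\qquad1\le\alpha_t=O(M^{1/6}).$$

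In particular, $s_2\ge\hat\beta_2+(1+w_2)^{-1/2}\ge3/5$.

Suppose that some action $i\ne2$ is selected with $N_i=M$ at a step $t\le T$, and take the first such step. Then $1\le n_j=N_j\le M$ for all $j\ne2$. By Lemma 3, each action $j\ge3$ contributes at least $1/(16\sqrt2\,M^3)$ to $V_{11}$, so $V_{11}\ge M^2/23$. Moreover $\rho_i=O(M^{-1/3})$. Hence

$$s_i\le\frac M{V_{11}}+\frac{\alpha_t}{\sqrt{V_{11}}}+\rho_i(1+\alpha_t)=O(M^{-1/6}),$$

which is less than $s_2$ for large $M$, a contradiction.

The optimal action 1 is therefore played at most $M$ times, and $\hat R_T\ge(T-M)/5$. By (7) and $\sum_t1/n_{i_t,t}\le K(1+\log T)$, the right side of (2) is $C+O(\sqrt{KT}\log^{3/2}T)=C+o(T)$ as $M\to\infty$. For large $M$, (2) thus requires $C\ge T/6\ge\exp(K^{1/15})/7$. ∎

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, pages 2312–2320, 2011.

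P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

A. Ben Yahmed, M. Abeille, D. Janz, and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.

D. A. Darling and H. Robbins. Iterated logarithm inequalities. *Proc. Nat. Acad. Sci. USA*, 57:1188–1192, 1967.

G. Dasarathy, V. Gattani, and L. Jain. Stochastic linear bandits with partially observed actions. arXiv:2607.08971, 2026.

A. Ghosh, S. Ray Chowdhury, and A. Gopalan. Misspecified linear bandits. In *AAAI*, 2017.

T. Gisselbrecht. *Bandit algorithms for real-time data capture on large social medias*. PhD thesis, arXiv:1808.10725, 2018.

T. Gisselbrecht, S. Lamprier, and P. Gallinari. Linear bandits in unknown environments. In *ECML PKDD*, 2016.

K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck. lil' UCB: An optimal exploration algorithm for multi-armed bandits. In *COLT*, 2014.

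I. Kuzborskij, L. Cella, and N. Cesa-Bianchi. Efficient linear bandits through matrix sketching. In *AISTATS*, 2019.

S. Lamprier, T. Gisselbrecht, and P. Gallinari. Profile-based bandit with unknown profiles. *Journal of Machine Learning Research*, 19(53):1–40, 2018.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

Y. Liu, V. Y. F. Tan, and Y. Xu. Sampling allocation of LinUCB: Optimal design limits in the small-gap regime. arXiv:2610.06213, 2026.

P. Rusmevichientong and J. N. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 35(2):395–411, 2010.

A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. In *ICML*, 2020.
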